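# Learning Restart Schedules from Few Runs per Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

A restart schedule for a Las Vegas algorithm can be tuned by running the algorithm on training instances. Streeter, Golovin, and Smith asked how many runs each training instance requires, and showed that $B$ runs suffice when running time is capped at $B$. We determine how far this number can be reduced. Suppose a learner sees only the lengths of $k$ runs on each of $m\ge B^4$ random instances, and let $R=B/(k\min\{k,\ln m\})$. We prove that the best worst-case approximation ratio, with no limit on computation, is $\Theta(\min\{1+\sqrt R,\log B\})$. When $R/\ln^2B\to\infty$ it is $(1+o(1))\ln B$, which is achievable with no data at all. Thus a constant ratio takes $\Theta(B/\log B)$ runs per instance when $m$ is polynomial in $B$, and $\Theta(\sqrt B)$ runs when $m$ is unlimited. With $o(\sqrt B/\log B)$ runs per instance, no number of instances improves even the leading constant of the guarantee.

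## Introduction

The running time of a Las Vegas algorithm can depend heavily on when it is restarted. A universal restart schedule is within a logarithmic factor of optimal on every instance (Luby, Sinclair, & Zuckerman 1993). To avoid that factor, Streeter, Golovin, & Smith (2007) learn a single schedule for an *ensemble* of instances, each with its own run length distribution. They distinguish two resources: the number $m$ of training instances and the number $k$ of runs on each. When a schedule may run for at most $B$ time units, their procedure learns a near-optimal schedule with $m$ polynomial in $B$ and $k=B$.

In this paper we ask what can be learned with smaller $k$. The learner sees run lengths only, and its computation is unrestricted. Let $\rho$ be the best ratio that it can guarantee, over all ensembles, between the expected cost of its schedule and the cost of the best schedule. For $m\ge B^4$, we show that $\rho$ is governed by

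$$R=\frac{B}{k\min\{k,\ln m\}}.$$

1. For every $k\geq 1$, we have $\rho=\Theta(\min\{1+\sqrt R,\ \log B\})$.
2. If $B\to\infty$ and $R/\ln^2B\to\infty$, then $\rho=(1+o(1))\ln B$. A randomized schedule that ignores the data does equally well.
3. If $R$ and $k/B$ are below a small absolute constant, then $\rho=1+\exp(-\Theta(1/R))$.

Table 1 translates these bounds into numbers of runs. With polynomially many instances, the $B$ runs of Streeter *et al.* can be reduced by a factor of order $\log B$, and by no more, if the ratio is to stay bounded. A reduction by a factor $\omega(\log^3B)$ removes the worst-case benefit of training to leading order.

**Table 1:** Necessary and sufficient conditions on $k$, as $B\to\infty$.

| Desired ratio | $m=B^C$, with $C\ge4$ fixed | $m$ unlimited |
|---|---|---|
| $o(\log B)$ | $k=\omega(B/\log^3B)$ | $k=\omega(\sqrt B/\log B)$ |
| $O(1)$ | $k=\Omega(B/\log B)$ | $k=\Omega(\sqrt B)$ |
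| $1+o(1)$ | $k=\omega(B/\log B)$ | $k=\omega(\sqrt B)$ |

### Motivations

To estimate the mean performance of a randomized algorithm from a fixed total number of runs, it is best to use many instances and run each once (Birattari 2004; see also Liu *et al.* 2020). Such data reveal only the averaged run length distribution. Streeter *et al.* observed that the optimal schedule for that distribution can be very poor for the ensemble. Their example leaves open whether a more careful use of the same data, or of a few more runs, would work.

There is a reason to expect that it would. Known results, discussed below, show that success probabilities can be extrapolated to about $k\min\{k,\ln m\}=B/R$ repetitions of a run. Within time $B$, only runs shorter than $R$ can be repeated more often than that. A universal schedule covers all of those lengths with overhead $O(\log R)$. This suggests a ratio of about $\log R$, whereas the true ratio grows as $\sqrt R$.

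To see why, divide an ensemble into $r$ equal groups, each with its own useful restart threshold. In all groups but one, runs of length 1 also succeed with a small probability, and repeating them is the fastest way to solve the instance. The best schedule performs some unit runs and then devotes itself to the remaining group. The learner may know all $r$ thresholds, but it cannot tell which group will remain. Uncertainty about the *shortest* run length thus forces it to hedge among all the others.

### Related Work

Luby *et al.* (1993) gave a universal schedule with expected time $O(\ell\log\ell)$, where $\ell$ is the optimal expected time, and proved a matching lower bound. Scaman (2023) related $\ell$ to the mean reciprocal run length. Ashur & Har-Peled (2025) analyzed random thresholds with an inverse-square distribution. Lemmas 1 and 2 below adapt these ideas to capped costs, and we do not regard them as new.

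Gagliolo & Schmidhuber (2007) learn schedules from run lengths pooled across instances. Streeter *et al.* (2007) allow arbitrary heterogeneity and estimate the cost of every schedule without bias from $B$ runs per instance. They give no lower bound on the number of runs.

The closest statistical results concern extrapolation. A square-root threshold appears in approximate inclusion-exclusion (Linial & Nisan 1990). A logarithmic extrapolation range appears in the prediction of unseen species (Orlitsky, Suresh, & Wu 2016). Recent work considers pass@$N$, the probability that one of $N$ attempts on a random problem succeeds. Singh & Singh (2026) study what a fixed number of attempts per problem can identify. The preprint *Statistical Limits and Adaptive Estimation of pass@N* (2026) studies the minimax risk, and shows that consistent estimation requires $k/\sqrt N\to\infty$ and $(k\log m)/N\to\infty$. The horizon $k\min\{k,\ln m\}$ is therefore already known for estimating that single number.

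Those results do not determine how well a schedule can be chosen. Indeed, if every run either succeeds in one step or never finishes, the optimal schedule needs no data. Our contribution is the tight approximation ratio for the scheduling problem. We borrow two tools: moment matching at Chebyshev nodes, as in Wu & Yang (2019), and the smoothed Good–Toulmin estimator of Orlitsky *et al.*

## Preliminaries

Throughout, $B\ge2$, $k\ge1$ and $m\ge B^4$ are integers, and

$$d=\min\{k,\ln m\},\qquad R=\frac{B}{kd},\qquad H_n=\sum_{j=1}^n\frac1j .$$

An instance $x$ is described by the distribution of its run length $T(x)$, a positive integer. Different runs are independent. A *schedule* $S$ is an infinite sequence of positive integer thresholds, each giving the time limit for one fresh run. We write $T_S(x)$ for the total time until a run succeeds. The cost of $S$ on $x$ is $c_x(S)=\mathbb E[\min\{B,T_S(x)\}]$.

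An *ensemble* $\mu$ is a probability distribution over instances. An atom of $\mu$ may represent many distinct inputs with the same run length distribution. Let $c_\mu(S)=\mathbb E_{x\sim\mu}[c_x(S)]$ and $\mathrm{OPT}(\mu)=\min_Sc_\mu(S)$. All costs lie in $[1,B]$.

### Lists of runs

A *list* is a finite, possibly empty, sequence of thresholds. Its *size* is the sum of its entries, and $\oplus$ denotes concatenation. The probability that a list $L$ fails to solve $x$ is $f_x(L)=\prod_{\tau\in L}\mathbb P[T(x)>\tau]$.

Let $S[t]$ be the list of runs in the first $t$ steps of $S$, with the last run truncated if necessary. The cost of $S$ under a cap $n$ is

$$c^{(n)}_x(S)=\mathbb E[\min\{n,T_S(x)\}]=\sum_{t=0}^{n-1}f_x(S[t]).\tag{1}$$

There are $2^{n-1}$ lists of size $n\geq 1$, and $2^n$ lists of size at most $n$.

### Learners

A *$(k,m)$-learner* receives $k$ independent run lengths for each of $m$ instances drawn independently from $\mu$. It outputs a schedule $\hat S$, possibly at random. We study

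$$\rho=\rho(B,k,m)=\inf_{\text{learners}}\ \sup_\mu\ \frac{\mathbb E[c_\mu(\hat S)]}{\mathrm{OPT}(\mu)} .$$

The training runs are uncensored. A learner can therefore simulate any adaptive procedure that starts at most $k$ runs on each of $m$ instances, and our lower bounds cover all such procedures. Since $\rho$ is non-increasing in $m$, a lower bound on $\rho(B,k,B^4)$ also applies to smaller training sets.

The following lemma, proved in Appendix A, gives the guarantee available without training.

**Lemma 1.** *There is a random schedule $\hat S$ such that $\mathbb E[c_x(\hat S)]\le(H_B+1)\min_Sc_x(S)$ for every instance $x$. In particular, $\rho\le H_B+1$.*

## Lower Bounds

Our construction has two ingredients: instances that need different thresholds, and a way to conceal whether unit runs can succeed.

### Instances that compete for time

Fix a real $\ell>0$ and integers $2\le t_1<\dots<t_r\le B$, and put $t_0=0$. Let $y_i$ be the instance whose run length is $t_i$ with probability $1-e^{-t_i/\ell}$, and $B+1$ otherwise. Restarting every $t_i$ steps solves $y_i$ in expected time

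$$\frac{t_i}{1-e^{-t_i/\ell}}\le\ell+t_i.\tag{2}$$

To bound the cost of serving all of these instances with one schedule, define

$$v=\sum_{i=1}^r\Big(1-\frac{t_{i-1}}{t_i}\Big),\qquad \pi_i=\frac1v\Big(1-\frac{t_{i-1}}{t_i}\Big),\qquad \Lambda=v\ell\,\big(1-e^{-B/(v\ell)}\big).$$

Note that $\Lambda$ is increasing in $v\ell$. Fix a schedule $S$ and a time $t<B$. Let $N_i$ count the entries of $S[t]$ that are at least $t_i$. Then $\sum_i(t_i-t_{i-1})N_i\le t$, or equivalently $\sum_i\pi_iN_it_i\le t/v$. Jensen's inequality gives

$$\sum_i\pi_if_{y_i}(S[t])=\sum_i\pi_ie^{-N_it_i/\ell}\ge e^{-t/(v\ell)}.$$

Summing over $t$ by (1) and comparing with an integral proves the next lemma.

**Lemma 2.** *Every schedule $S$ satisfies $\sum_i\pi_ic_{y_i}(S)\ge\Lambda$.*

### Concealing a zero success probability

Let $D=\min\{k,\lceil2\ln m\rceil\}$, so that $d\le D\le3d$. For a distribution $P$ on $[0,1]$, let $P^{[k]}$ be the law of $k$ flips of a coin whose bias is drawn once from $P$. Matching $D$ moments gives the following lemma (see Appendix A).

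**Lemma 3.** *For $0<a\le D/(64k)$, there are finitely supported distributions $P_0$ on $\{0\}\cup[a,1]$ and $P_1$ on $[a,1]$ such that*

$$\alpha:=P_0(\{0\})\ge e^{-12\sqrt{akD}}$$

*and the total variation distance between $P_0^{[k]}$ and $P_1^{[k]}$ is at most $m^{-2}$.*

### The ensembles

Take $a$ as in Lemma 3, and assume that $a\ell\ge2$. Let $y_{j,p}$ be the instance whose run length is 1 with probability $p$, and is otherwise distributed as $T(y_j)$. Thus $y_{j,0}=y_j$. Call $y_{j,p}$ *easy* if $p\ge a$.

For $1\le i\le r$, the ensemble $\mu_i$ is defined as follows.

1. Choose a group $j\in\{1,\dots,r\}$ uniformly.
2. Draw $p$ from $P_0$ if $j=i$, and from $P_1$ otherwise.
3. Return $y_{j,p}$.

The instance $y_i$ has mass $\alpha/r$ under $\mu_i$, and all other instances are easy. We also use a reference ensemble $\mu_*$, in which every group draws $p$ from $P_1$.

We first show that the schedule $\mathbf 1=\langle1,1,\dots\rangle$ is optimal for each easy instance $x=y_{j,p}$. Since $t_j\ge2$ and $a\ge2/\ell$,

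$$(1-p)^{t_j-1}\le e^{-a(t_j-1)}\le e^{-t_j/\ell}.$$

A run with any threshold $\tau\le B$ therefore fails with probability at least $(1-p)^\tau$. By (1), $c_x(S)\ge c_x(\mathbf 1)$ for every $S$. Also $c_x(\mathbf 1)\le1/a$. Writing $E_i=\sum_{x\text{ easy}}\mu_i(x)c_x(\mathbf 1)\le1/a$, we obtain

$$c_{\mu_i}(S)\ge E_i+\frac\alpha r\,c_{y_i}(S)\qquad\text{for every }S.\tag{3}$$

Now consider the schedule that performs $s$ unit runs and then restarts every $t_i$ steps. On an easy instance it costs at most $c_x(\mathbf 1)+Be^{-as}$. On $y_i$ it costs at most $s+\ell+t_r$, by (2). Hence

$$\mathrm{OPT}(\mu_i)\le E_i+\frac\alpha r\,U,\qquad\text{where } U=s+\ell+t_r+\frac r\alpha Be^{-as}.\tag{4}$$

Finally, fix a learner and train it on $\mu_*$. By Lemma 2, some index $i$ has $\mathbb E[c_{y_i}(\hat S)]\ge\Lambda$. The data for one training instance can be generated from its group $j$, from $k$ coin flips of bias $p$, and from independent copies of $T(y_j)$. By Lemma 3, the complete training sets under $\mu_*$ and $\mu_i$ are therefore at total variation distance at most $m\cdot m^{-2}$. So when the learner is trained on $\mu_i$,

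$$\mathbb E[c_{y_i}(\hat S)]\ge\Lambda-B/m\ge\Lambda-1.$$

By (3) and (4), its ratio on $\mu_i$ is at least

$$\frac{E_i+(\alpha/r)(\Lambda-1)}{E_i+(\alpha/r)U}=1+\frac{\Lambda-U-1}{U+rE_i/\alpha}.$$

Using $E_i\le1/a$, we arrive at the following bound.

**Lemma 4.** *Suppose $2/\ell\le a\le D/(64k)$, $s\ge0$ is an integer, and $\Lambda\ge U+1$. Then*

$$\rho\ge1+\frac{\Lambda-U-1}{U+r/(\alpha a)}.$$

This expression explains the square root. We can keep $\alpha$ constant with $1/a=\Theta(B/R)$. With $r$ doubling thresholds and $\ell=B/r$, the numerator is of order $B$ and the denominator is of order $B/r+rB/R$. The two terms balance at $r=\sqrt R$. Appendix A supplies the parameter choices for all three parts of our lower bound.

**Theorem 1.** *Let $m\ge B^4$. There is an absolute constant $c_0>0$ such that the following hold.*

1. *$\rho=\Omega(\min\{1+\sqrt R,\log B\})$.*
2. *If $B\to\infty$ and $R/\ln^2B\to\infty$, then $\rho\ge(1-o(1))\ln B$.*
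3. *If $k\le c_0B$, then $\rho\ge1+\exp(-O(1+1/R))$.*

When $D=k$, the proof of Lemma 3 shows that all the ensembles produce exactly the same law of $k$ runs. The lower bounds then hold even for a learner that is given this law. In particular, exact knowledge of the averaged run length distribution ($k=1$) does not improve the leading term of Lemma 1.

## Learning with Few Runs

We now give learners that match Theorem 1. The optimal cost may be far below $B$, so an additive error of $\epsilon B$ in estimating costs would be too large. We need an estimator with small *relative* bias.

### Estimating schedule costs

We subsample the runs of a list, sampling early runs more densely, and apply a smoothed Good–Toulmin correction at each scale. Let $\gamma=1/6400$, and let $\mathbb E_x$ denote expectation over runs on $x$. Let $J_L$ be the position of the first successful run of the list $L$, with $J_L=0$ if all its runs fail. The following lemma is proved in Appendix A.

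**Lemma 5.** *Let $n\ge1$ be an integer and let $z\ge3$ satisfy $nz\le\gamma kd$. For each list $L$ with at most $n$ entries, there is a function $g_L$ of $\lfloor k/2\rfloor$ independent run lengths such that $|g_L|\le e^{d/20}$ and, for every instance $x$,*

$$\big|\mathbb E_x[g_L]-f_x(L)\big|\le e^{-z}\,\frac{\mathbb E_x[J_L]}{n}+e^{-k/3}.$$

Define $G_S=\sum_{t=0}^{n-1}g_{S[t]}$. For $t<n$ we have $J_{S[t]}\le\min\{n,T_S(x)\}$. Summing the bound of Lemma 5, and using (1) and $c^{(n)}_x(S)\ge1$, gives

$$\big|\mathbb E_x[G_S]-c_x^{(n)}(S)\big|\le\big(e^{-z}+ne^{-k/3}\big)\,c_x^{(n)}(S),\qquad |G_S|\le n\,m^{1/20}.\tag{5}$$

### Minimizing the estimated cost

Suppose $R\le\gamma/3$ and $k\le B$. Take $n=B$ and $z=\gamma/R$, and output the schedule $\hat S$ that minimizes the training average of $G_S$.

Here $19200\le1/R\le d\le k$ and $B\le k^2$. Thus $Be^{-k/3}\le e^{-k/4}\le e^{-z}$, and the relative bias in (5) is at most $\epsilon=2e^{-z}<0.1$.

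Let $\Delta$ be the largest deviation of a training average of $G_S$ from its expectation. There are at most $2^{B-1}$ distinct statistics $G_S$. The maximal form of Hoeffding's inequality, together with $m\ge B^4$, gives

$$\mathbb E[\Delta]\le Bm^{1/20}\sqrt{\frac{2\ln(2^B)}{m}}\le2m^{-3/40}\le2e^{-z}.$$

By the choice of $\hat S$, we have $(1-\epsilon)c_\mu(\hat S)\le(1+\epsilon)\mathrm{OPT}(\mu)+2\Delta$. Since $\mathrm{OPT}(\mu)\ge1$, taking expectations proves the following theorem.

**Theorem 2.** *If $m\ge B^4$, $k\le B$ and $R\le\gamma/3$, then $\rho\le1+O(e^{-\gamma/R})$.*

### Hedging among the unsolved instances

For large $R$, Lemma 5 estimates costs only under a cap of order $B/R$. Optimizing under that cap alone would guarantee a ratio of $O(R)$. To reach $O(\sqrt R)$, we use the resulting schedule as a prefix, and weight each instance by its estimated cost under that prefix. These weights bound the probability that the instance is still unsolved. We then choose long runs greedily with respect to the weights, and cover short runs universally.

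Set

$$r=\lceil\sqrt R\,\rceil,\qquad n_0=\Big\lfloor\frac{\gamma B}{3r^2}\Big\rfloor,\qquad M=\frac{3r^3}{\gamma}.$$

Call a list *long* if all its entries exceed $M$. We use two families of statistics, computed from disjoint halves of the runs on each training instance:

- $G_S$, as in (5), with $(n,z)=(n_0,3)$;
- $g_L$, for long lists $L$ of size at most $B$, with $(n,z)=(\lfloor B/M\rfloor,3r)$.

Both choices satisfy $nz\le\gamma B/r^2\le\gamma kd$. The procedure below is used when $R\le\ln^2B$ and $B$ exceeds a sufficiently large constant. Otherwise we use Lemma 1.

**Hedged greedy learner:**

1. Choose $S_0$ to minimize the training average of $G_S$. Let $\bar F(L)$ denote the training average of $G_{S_0}\,g_L$.
2. For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le B/r$:
   - (a) Start with the empty list $L$. Repeat $r$ times: replace $L$ by $L\oplus K$, where $K$ minimizes $\bar F(L\oplus K)$ among long lists of size at most $\ell$. Call the result $L_\ell$.
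   - (b) Let $A_\ell$ be the list whose $j$th entry is $\min\{M,\lfloor\ell/j\rfloor\}$, for $1\le j\le\ell$.
3. Output a schedule that begins with $S_0[n_0]\oplus L_1\oplus A_1\oplus L_2\oplus A_2\oplus L_4\oplus A_4\oplus\cdots$.

Step 2(a) is a block version of the greedy rule of Streeter *et al.*, and step 2(b) truncates the harmonic time limits that they use for training. The analysis is in Appendix A.

**Theorem 3.** *If $m\ge B^4$, then $\rho=O(1+\sqrt R)$.*

Lemma 1 and Theorems 1–3 combine into the characterization stated in the introduction.

**Corollary 1.** *For $m\ge B^4$,*

$$\rho(B,k,m)=\Theta\big(\min\{1+\sqrt R,\ \log B\}\big).$$

*If $B\to\infty$ and $R/\ln^2B\to\infty$, then $\rho=(1+o(1))\ln B$. If $R$ and $k/B$ are below a sufficiently small absolute constant, then $\rho=1+\exp(-\Theta(1/R))$.*

The rows of Table 1 are the conditions $R=o(\log^2B)$, $R=O(1)$ and $R=o(1)$. In the last row, sufficiency follows from Theorem 2 after discarding any runs beyond the first $B$. Necessity follows from part 3 of Theorem 1, because $k=o(B)$ along any subsequence on which $R$ is bounded away from zero.

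## Conclusions

For $m\ge B^4$ training instances, we determined up to constant factors the best worst-case ratio obtainable from $k$ run lengths per instance. The ratio moves from $1+o(1)$ to $(1+o(1))\ln B$ as $k$ changes by only a polylogarithmic factor. The transition is this abrupt because rare successes of short runs decide which long runs are worth performing.

The lower bounds hold regardless of computation. The matching learners use exhaustive search and have large constants, so they establish what information suffices and are not proposed as practical methods. We leave open the exact tradeoff for $m<B^4$, and the leading constant in the range $1\ll R\ll\log^2B$.

## Appendix A: Proofs

**Proof of Lemma 1.** Draw thresholds independently from $\{1,\dots,B\}$ with $\mathbb P[\tau\ge t]=1/t$. Write $T=T(x)$ and $\lambda=\mathbb E[\mathbb 1\{T\le B\}/T]$. Each run has mean threshold $H_B$ and succeeds with probability $\lambda$. By Wald's identity, the expected cost is at most $\min\{B,H_B/\lambda\}$.

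For fixed $\tau\le B$, the function $\mathbb 1\{T\le\tau\}/T$ is non-increasing in $T$, and $\min\{T,\tau\}$ is non-decreasing. Their product is $\mathbb 1\{T\le\tau\}$. Chebyshev's association inequality gives

$$\mathbb P[T\le\tau]\le\lambda\,\mathbb E[\min\{T,\tau\}].$$

Apply this to each run of $S[B]$, multiply by the probability that the run is reached, and sum. The result is $\mathbb P[T_S(x)\le B]\le\lambda c_x(S)$. Also $\mathbb P[T_S(x)>B]\le c_x(S)/B$. Thus $1\le(\lambda+1/B)c_x(S)$, and multiplying by $\min\{B,H_B/\lambda\}$ proves the lemma. □

**Proof of Lemma 3.** Put $b=D/(16k)$ and $u=\sqrt{a/b}\le1/2$. Let $\psi(p)$ be the degree-$D$ Chebyshev polynomial of the first kind, evaluated at $(b+a-2p)/(b-a)$. There are points $a=p_0<\dots<p_D=b$ with $\psi(p_j)=(-1)^j$. At an argument $\xi\ge1$, the Chebyshev polynomial is at most $(\xi+\sqrt{\xi^2-1})^D$. Hence

$$\psi(0)\le\Big(\frac{1+u}{1-u}\Big)^D\le e^{3uD}=e^{12\sqrt{akD}}.$$

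By Lagrange interpolation, every polynomial $q$ of degree at most $D$ satisfies

$$q(0)=\sum_{j=0}^D\lambda_jq(p_j),\qquad\lambda_j=\prod_{i\ne j}\frac{p_i}{p_i-p_j}.$$

The sign of $\lambda_j$ is $(-1)^j$. Taking $q=1$ and $q=\psi$ shows that $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=\psi(0)$. Let $Z=\sum_{j\text{ even}}\lambda_j$. With $\delta_p$ denoting a point mass, define

$$P_0=\frac1Z\Big(\delta_0+\sum_{j\text{ odd}}|\lambda_j|\delta_{p_j}\Big),\qquad P_1=\frac1Z\sum_{j\text{ even}}\lambda_j\delta_{p_j}.$$

These are probability distributions with the same first $D$ moments, and $\alpha=1/Z\ge1/\psi(0)$.

Consider any event on $k$ coin flips. In the multilinear expansion of its indicator, each monomial of degree $j$ has a coefficient of magnitude at most $2^j$. The probability of the event is therefore a polynomial in the bias $p$ whose $j$th coefficient has magnitude at most $\binom kj2^j$. The $j$th moments of $P_0$ and $P_1$ both lie in $[0,b^j]$. So the probabilities of the event under $P_0^{[k]}$ and $P_1^{[k]}$ differ by at most

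$$\sum_{D<j\le k}\binom kj(2b)^j\le\sum_{D<j\le k}\Big(\frac{eD}{8j}\Big)^j\le\sum_{D<j\le k}e^{-j}.$$

This is zero if $D=k$. Otherwise it is at most $e^{-D}\le m^{-2}$. □

**Proof of Theorem 1.** Each part is an application of Lemma 4. In parts 1 and 2 we take $a=1/(64kD)$, so that

$$\alpha\ge e^{-3/2}>\frac15,\qquad\frac1a\le\frac{192B}{R}.$$

*Part 1.* Let $r=\lfloor\min\{\sqrt R,\frac12\log_2B\}\rfloor$. Since $\rho\ge1$, we may assume that $r$ exceeds a large absolute constant. Take $t_i=2^i$, $\ell=B/r$ and $s=\lceil\ell\rceil$.

Then $a\ell\ge r/192\ge2$. Since $v=(r+1)/2$, we have $v\ell\ge B/2$, and so

$$\Lambda\ge\tfrac12(1-e^{-2})B\ge0.4\,r\ell.$$

Also $s\le2\ell$, $t_r\le\sqrt B\le\ell$, and

$$\frac r\alpha Be^{-as}\le5r^2e^{-r/192}\,\ell\le\ell.$$

Hence $U\le5\ell$. Finally, $r/(\alpha a)\le960\,rB/R\le960\,\ell$. Lemma 4 gives $\rho\ge(0.4r-6)/965=\Omega(r)$.

*Part 2.* Fix $\eta\in(0,1/2)$. Let $t_1=2$ and $t_{i+1}=\lceil(1+\eta)t_i\rceil$, and let $r$ be the last index with $t_r\le B/\ln^2B$. Then $r=O_\eta(\ln B)$ and $\ln t_r=(1-o(1))\ln B$. Once $t_{i-1}\ge1/\eta$, we have $t_i/t_{i-1}\le1+2\eta$, and therefore

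$$1-\frac{t_{i-1}}{t_i}\ge\frac{\ln(t_i/t_{i-1})}{1+2\eta}.$$

Summing gives $v\ge(1-o(1))\ln B/(1+2\eta)$.

Take $\ell=\eta B/\ln B$ and $s=\lceil\eta\ell\rceil$. Since $\Lambda$ is increasing in $v\ell$,

$$\Lambda\ge(1-o(1))\,\frac{1-e^{-1/\eta}}{1+2\eta}\,\ell\ln B.$$

The hypothesis gives $a\ell\ge\eta R/(192\ln B)=\omega(\ln B)$. Consequently $(r/\alpha)Be^{-as}=o(1)$ and $r/(\alpha a)=o(\ell)$. Since $t_r=o(\ell)$, we also have $U=(1+\eta+o(1))\ell$. Lemma 4 yields

$$\liminf\frac{\rho}{\ln B}\ge\frac{1-e^{-1/\eta}}{(1+\eta)(1+2\eta)}.$$

Now let $\eta\to0$.

*Part 3.* Let $C$ be a sufficiently large absolute constant, and put $c_0=1/(64C)$. The hypothesis $k\le c_0B$ implies $B\ge64C$. Let $R'=\min\{R,1\}$ and $a=C/(R'B)$.

If $R\le1$, then $a=Ckd/B^2\le d/(64B)$. If $R>1$, then $a=C/B\le1/(64k)$. In both cases $a\le D/(64k)$. Moreover $akD\le3C/(R')^2$, so $\alpha\ge e^{-21\sqrt C/R'}$.

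Take $r=7$, $t_i=2^i$, $\ell=B/8$ and $s=\lceil\ell\rceil$. Then $a\ell\ge2$, $v=4$ and $\Lambda\ge0.43B$. For large $C$,

$$U\le\frac B4+129+7B\exp\Big(-\frac{C/8-21\sqrt C}{R'}\Big)\le0.3B,\qquad\frac r{\alpha a}\le\frac{0.7B}{\alpha}.$$

The numerator in Lemma 4 is at least $0.1B$, and the denominator is at most $B/\alpha$. Thus $\rho\ge1+\alpha/10$. □

**Proof of Lemma 5.** We first describe the smoothing, which follows Orlitsky *et al.* (2016). For $\theta\in(0,1]$ and $\beta>0$, let $N$ be Poisson with mean $\beta$. For integers $y\ge0$ define

$$\phi_{\theta,\beta}(y)=(1-1/\theta)^y\,\mathbb P[N\ge y],$$

with $0^0=1$. Then $\phi_{\theta,\beta}(0)=1$ and

$$|\phi_{\theta,\beta}(y)|\le\mathbb E[\theta^{-N}]=e^{\beta(1/\theta-1)}.\tag{6}$$

If $Y$ is binomial with parameters $q\ge1$ and $\theta$, then

$$\begin{aligned}\mathbb E[\phi_{\theta,\beta}(Y)]&=(1-\theta)^q\,\mathbb E\Big[\sum_{y\le N}(-1)^y\binom qy\Big]\\&=(1-\theta)^q\,\mathbb E\Big[(-1)^N\binom{q-1}N\Big]=(1-\theta)^qe^{-\beta}\mathcal L_{q-1}(\beta).\end{aligned}$$

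Here $\mathcal L_i(\beta)=\sum_j\binom ij(-\beta)^j/j!$ is the Laguerre polynomial. It satisfies $|\mathcal L_i(\beta)|\le e^{\beta/2}$ for all $\beta\ge0$ (Abramowitz & Stegun 1964, §22.14). Therefore

$$|\mathbb E[\phi_{\theta,\beta}(Y)]|\le e^{-\beta/2}\qquad(q\ge1).\tag{7}$$

*The estimator.* For $0\le h\le\lfloor\log_4n\rfloor$, let block $h$ consist of the positions $j$ of $L$ with $n4^{-h-1}<j\le n4^{-h}$. These blocks partition the positions. Set

$$\theta_h=\min\Big\{1,\frac{2^hk}{40n}\Big\},\qquad\beta_h=2z+2(h+1)\ln4.$$

Imagine performing every run of $L$. Independently of the outcomes and of each other, mark the positions in block $h$ with probability $\theta_h$. Let $Y_h$ count the marked successful runs in block $h$, and define $\tilde g=\prod_h\phi_{\theta_h,\beta_h}(Y_h)$. Since $z\ge3$,

$$\sum_h\beta_h\Big(\frac1{\theta_h}-1\Big)\le\frac{40n}k\sum_{h\ge0}\beta_h2^{-h}=\frac{40n}k(4z+8\ln4)\le\frac{320nz}k\le\frac d{20}.$$

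By (6), $|\tilde g|\le e^{d/20}$.

*Bias.* Condition on the outcomes of all runs. If all fail, then $\tilde g=1$. Otherwise, let $h$ be the block containing $J_L$. The factors of $\tilde g$ are conditionally independent. By (7), each has conditional mean of magnitude at most 1, and the mean of factor $h$ has magnitude at most

$$e^{-\beta_h/2}=e^{-z}4^{-h-1}\le e^{-z}J_L/n.$$

It follows that $|\mathbb E[\tilde g]-f_x(L)|\le e^{-z}\,\mathbb E_x[J_L]/n$.

*Number of runs.* The number $X$ of marks is a sum of independent indicators, with mean at most $\sum_hn4^{-h}\theta_h\le k/20$. Hence

$$\mathbb P[X>k/2]\le e^{-k/2}\,\mathbb E[e^X]\le e^{-k/2+(e-1)k/20}\le e^{-2k/5}.$$

Replace $\tilde g$ by zero when $X>k/2$. This changes its expectation by at most $e^{d/20-2k/5}\le e^{-k/3}$.

The resulting statistic depends only on marked runs. We can generate it with the same distribution by choosing the marks first and assigning the $\lfloor k/2\rfloor$ observed run lengths to them in order. Averaging over the marks gives the required function $g_L$. □

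**Proof of Theorem 3.** By Lemma 1, we may assume that $R\le\ln^2B$ and that $B$ is sufficiently large. Then $r\le1+\ln B$, $k\ge\sqrt{kd}\ge\sqrt B/r$, $M\le B$ and $n_0\ge\gamma B/(6r^2)\ge1$. A long list of size at most $B$ has at most $\lfloor B/M\rfloor$ entries. By (5) and Lemma 5, every instance $x$ satisfies

$$0.9\,c_x^{(n_0)}(S)\le\mathbb E_x[G_S]\le1.1\,c_x^{(n_0)}(S),\qquad|\mathbb E_x[g_L]-f_x(L)|\le\frac1{2r}.\tag{8}$$

*Sampling error.* There are at most $4^B$ statistics of the form $G_S$ or $G_Sg_L$. Each has magnitude at most $Bm^{1/10}$. By Hoeffding's inequality, the probability that some training average differs from its expectation by more than $1/(8r)$ is at most

$$2\cdot4^B\exp\Big(-\frac{m^{4/5}}{128r^2B^2}\Big)\le2\cdot4^B\exp\Big(-\frac{B^{6/5}}{128r^2}\Big)\le\frac1B.$$

This event adds at most $1\le\mathrm{OPT}(\mu)$ to the expected cost. From now on, fix a training set outside it. All remaining expectations refer to a fresh instance and fresh runs.

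*Weights.* Let $S^*$ be an optimal schedule. Define $w_x=\mathbb E_x[G_{S_0}]$ and $W=\mathbb E_{x\sim\mu}[w_x]$. By (8), $w_x\ge0.9$ and $c^{(n_0)}_x(S_0)\le2w_x$. Comparing $S_0$ with $S^*$ in step 1, and applying Markov's inequality, we get

$$W\le1.1\,\mathrm{OPT}(\mu)+\tfrac14\le2\,\mathrm{OPT}(\mu),\qquad f_x(S_0[n_0])\le\frac{2w_x}{n_0}.\tag{9}$$

Let $F(L)=\mathbb E_{x\sim\mu}[w_xf_x(L)]$, which lies in $[0,W]$. Given $x$, the statistics $G_{S_0}$ and $g_L$ are independent, because they use disjoint runs. By (8), every long list of size at most $B$ therefore satisfies

$$|\bar F(L)-F(L)|\le\frac W{2r}+\frac1{8r}\le\frac Wr.\tag{10}$$

*Long runs.* Fix $\ell$. All lists considered in step 2(a) have size at most $r\ell\le B$. By (10), $\bar F$ decreases by at most $3W$ over the $r$ iterations. In some iteration, starting from a list $L$, it therefore decreases by at most $3W/r$. The greedy choice and (10) imply that $F(L)-F(L\oplus K)\le5W/r$ for every long list $K$ of size at most $\ell$. Since $w_x\ge0$ and $f_x(L_\ell)\le f_x(L)$, every such $K$ satisfies

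$$\mathbb E_{x\sim\mu}\big[w_xf_x(L_\ell)(1-f_x(K))\big]\le\frac{5W}r.\tag{11}$$

*Short runs.* Split $S^*[\ell]$ into a long list $K^*$ and a list $A^*$ whose entries are at most $M$. The $j$th largest entry of $A^*$ is at most $\min\{M,\lfloor\ell/j\rfloor\}$, so $f_x(A_\ell)\le f_x(A^*)$. Consequently,

$$f_x(L_\ell)f_x(A_\ell)\le f_x(K^*)f_x(A^*)+f_x(L_\ell)(1-f_x(K^*)).$$

The first term on the right equals $f_x(S^*[\ell])$. Call $L_\ell\oplus A_\ell$ *phase $\ell$*, and let $u_\ell$ be the probability that a random instance is unsolved after this phase. Multiply the last inequality by $f_x(S_0[n_0])$. Bound this factor by 1 in the first term and by (9) in the second. Averaging over $x$ and using (11) gives

$$u_\ell\le\mathbb P[T_{S^*}(x)>\ell]+\frac{10W}{rn_0}.\tag{12}$$

*Total cost.* The size of $A_\ell$ is $\sum_{t=1}^M\lfloor\ell/t\rfloor\le\ell H_M$. Phase $\ell$ therefore has size at most $Q\ell$, where $Q=r+H_M=O(r)$.

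The prefix $S_0[n_0]$ takes expected time at most $2W$, and phase 1 takes time at most $Q$. Phase $2\ell$ is reached with probability $u_\ell$ and takes time at most $2Q\ell$. After the last phase $\ell$, the remaining capped cost is at most $B<2r\ell\le2Q\ell$. Hence

$$c_\mu(\hat S)\le2W+Q+2Q\sum_\ell\ell\,u_\ell.$$

The index $\ell$ ranges over powers of two up to $B/r$. Thus $\sum_\ell\ell\le2B/r$ and $\sum_\ell\ell\,\mathbb P[T_{S^*}(x)>\ell]\le2\,\mathrm{OPT}(\mu)$. By (12),

$$\sum_\ell\ell\,u_\ell\le2\,\mathrm{OPT}(\mu)+\frac{20BW}{r^2n_0}\le2\,\mathrm{OPT}(\mu)+\frac{120W}\gamma.$$

Together with (9), this gives $c_\mu(\hat S)=O(r)\cdot\mathrm{OPT}(\mu)$. Since $r\le1+\sqrt R$, the theorem follows. □
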